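# Length of Rank-One Decompositions over a Second-Order Cone with Linear Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Solutions of a quadratic program over a cone can be recovered from its conic reformulation by splitting a matrix into rank-one terms. We determine how many terms this may take. For the product of an $n$-dimensional second-order cone and an $m$-dimensional orthant, the worst-case number is $nm+m^2/2+O(N\log N)$, where $N=n+m$. As a bound uniform in $n$ and $m$, the error term has optimal order. The number is also at most $n+O(m^22^m)$. It therefore stays asymptotic to $n$ for $m\le(1-\epsilon)\log_2n$, and it has order at least $n\log n$ for $m\ge(2+\epsilon)\log_2n$. For a product of half-lines and at least two second-order cones of dimension three or more, the worst-case number has order $Nr$, where $N$ is the total dimension and $r$ is the dimension outside a largest factor.

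**Keywords** Quadratic programming · Second-order cone · Rank-one decomposition · Completely positive cone · cp-rank

**Mathematics Subject Classification** 90C20 · 90C26 · 15B48

## 1 Introduction

Let $\mathcal L^n=\{(t,u)\in\mathbb R\times\mathbb R^{n-1}\mid \|u\|\le t\}$. This paper concerns the problem

$$\min\ x^TQx+2c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\in\mathcal L^n\times\mathbb R^{m-1}_+, \tag{P}$$

where $Q$ may be indefinite. The nonnegative variables can serve as slacks of linear inequalities. After a homogenizing coordinate is added, (P) is equivalent to a linear conic program over the matrices

$$Z=\sum_i z_iz_i^T,\qquad z_i\in\mathcal L^n\times\mathbb R^m_+ \tag{1.1}$$

(see [5, 10]). Decomposing an optimal matrix as in (1.1) yields optimal solutions of (P). Let $\kappa(n,m)$ be the least number of terms that suffices for every matrix of the form (1.1).

Guo, Deng, Fang, Wang and Xing [11] studied the case $m=1$, in which all linear constraints are equalities. Building on Sturm and Zhang [18] and Jin et al. [13], they constructed decompositions with at most $n+2$ terms under either of two sufficient conditions, and they suggested passing to more general cones. Further linear inequalities can be handled in polynomial time for a ball if they do not intersect inside it [6], or if their number is fixed [2]. The length of decompositions has mainly been studied for the orthant alone, where it is called the cp-rank. Bomze, Schachinger and Ullrich [4] showed that its maximum is $m^2/2+O(m^{3/2})$, and a recent preprint of Lavi [15] narrows the gap to linear order. General bounds and the faces of the matrix cone over one second-order cone are treated in [12, 17]. For general $n\ge m^2$, we know of no earlier bounds on $\kappa(n,m)$ of better order than the rank bound $\Omega(n)$ and the Carathéodory bound $O(n^2)$.

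We determine how far the short decompositions of [11] extend. For $n\ge2$, $m\ge1$ and $N=n+m$, we prove

$$nm+\tfrac12m^2-(6\lceil\log_2N\rceil+4)N\ \le\ \kappa(n,m)\ \le\ nm+\tfrac12m^2+3N. \tag{1.2}$$

The upper bound holds with any closed cone in $\mathbb R^m$ in place of the orthant. The logarithm in (1.2) is necessary, because we also prove

$$\kappa(n,m)\le n+(2^m+1)(m+1)(m+2). \tag{1.3}$$

Thus $(1+o(1))n$ terms still suffice with almost $\log_2n$ inequalities, while no bound linear in $n$ survives $(2+\epsilon)\log_2n$ inequalities. We also find the order of the worst-case length for every product of half-lines and at least two nonpolyhedral second-order cones. No logarithmic delay occurs there.

Section 2 collects the basic tools. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats several second-order cones, Section 6 gives numerical instances of the bounds, and Section 7 concludes.

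## 2 Notations and Preliminaries

We write $A\cdot B=\operatorname{tr}(AB^T)$ and identify quadratic forms with symmetric matrices. Let $J=\operatorname{diag}(1,-1,\dots,-1)$, so that $x^TJx\ge0$ if and only if $x\in\pm\mathcal L^n$. By convention, $\mathcal L^1=\mathbb R_+$.

Cones need not be convex. For a closed cone $K\subseteq\mathbb R^N$, let $\mathrm{CP}(K)$ be the set of finite sums $\sum z_iz_i^T$ with $z_i\in K$. Let $\kappa(K)$ be the least number of terms that suffices for all of $\mathrm{CP}(K)$. If $K$ spans $\mathbb R^N$, then $\kappa(K)\ge N$. The matrices having a decomposition with at most $M$ terms form a closed set, since the trace bounds the vectors.

For $S\subseteq\mathbb R^N$, put $h(S)=\dim\operatorname{span}\{zz^T\mid z\in S\}$. This is the dimension of the space of quadratic forms restricted to $S$. By Carathéodory's theorem, $\kappa(K)\le h(K)$.

### 2.1 One Quadratic Constraint

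**Lemma 2.1** [18, Proposition 3] *If $X\succeq0$ has rank $\rho$ and $G\cdot X\ge0$, then $X=\sum_{i=1}^\rho x_ix_i^T$ with $x_i^TGx_i\ge0$ for all $i$.*

**Lemma 2.2** (cf. [16]) *If $u\neq0$ minimizes $\phi(u)=u^TAu-2b^Tu$ over a sphere centered at the origin, then $(A+\lambda I)u=b$ and $A+\lambda I\succeq0$ for some $\lambda$.*

*Proof* The equation is the Lagrange condition. For $u'$ on the sphere it gives $0\le\phi(u')-\phi(u)=(u'-u)^T(A+\lambda I)(u'-u)$, and the real multiples of the vectors $u'-u$ are dense. □

### 2.2 Facial Subcones

We call $S\subseteq K$ *facial* in $K$ if there is a chain $K=S_0\supseteq\dots\supseteq S_k=S$ in which each $S_{i+1}$ is the zero set in $S_i$ of a quadratic form that is nonnegative on $S_i$. Linear sections are facial, and the property is transitive and preserved by products. In particular, we may replace a second-order cone or an orthant by a smaller one.

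The next lemma combines a standard zero-set argument (see [4, 8]) with a dimension count.

**Lemma 2.3** *If $S$ is facial in $K$, then $\kappa(K)\ge\kappa(S)$. If $S$ is also semialgebraic of dimension at most $e$, where $e\geq1$, then $\kappa(S)\ge h(S)/e$.*

*Proof* Let $F$ be the form that cuts $S_{i+1}$ out of $S_i$. If $Z\in\mathrm{CP}(S_{i+1})$, then $F\cdot Z=0$, so every decomposition of $Z$ over $S_i$ uses only vectors of $S_{i+1}$. This proves the first claim. The convex cone $\mathrm{CP}(S)$ has dimension $h(S)$ and is a polynomial image of $S^{\kappa(S)}$. Such maps do not increase dimension [3, Sect. 2.8]. □

## 3 Upper Bounds

### 3.1 Equality Constraints Only

We first record the exact answer in the setting of [11]. The exactness of the semidefinite description in this case is known [13, 18]. The construction below needs neither sufficient condition of [11] and has the least possible length.

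**Proposition 3.1** *Every $Z\in\mathrm{CP}(\mathcal L^n\times\mathbb R_+)$ has a decomposition with $\operatorname{rank}Z$ terms. Hence $\kappa(n,1)=n+1$.*

*Proof* Write $Z=VV^T$ with $\operatorname{rank}Z$ columns. Let $M$ consist of the first $n$ rows of $V$, let $a^T$ be the last row, and put $G=M^TJM$. Then $Ma\in\mathcal L^n$ and $\operatorname{tr}G\ge0$. We show by induction on the number of columns that these two conditions give an orthonormal basis $(\xi_i)$ with $M\xi_i\in\mathcal L^n$ and $a^T\xi_i\ge0$. The vectors $V\xi_i$ then decompose $Z$.

If $a=0$, apply Lemma 2.1 to the identity matrix and choose signs. Otherwise normalize $\|a\|=1$. If $a^TGa\le\operatorname{tr}G$, take $\xi_1=a$ and apply Lemma 2.1 on $a^\perp$.

In the remaining case, the trace of $G$ on $a^\perp$ lies in $[-a^TGa,0)$, and so does $b^TGb$ for some unit vector $b\perp a$. On the plane spanned by $a$ and $b$, the form $G$ is indefinite with nonnegative trace. The sector around $a$ on which $G\ge0$ therefore has an angle in $[\pi/2,\pi)$, and $M$ maps it into $\mathcal L^n$. Let $\xi_1$ be the unit vector on a boundary ray of the sector nearest to $a$. Then $a^T\xi_1>0$, $\xi_1^TG\xi_1=0$, and $a'=a-(a^T\xi_1)\xi_1$ lies in the sector. Apply the induction hypothesis to $\xi_1^\perp$ and $a'$. □

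### 3.2 An Arbitrary Second Factor

The Carathéodory bound allows one term for each entry of $Z$. We show that the entries in the second-order block need only $O(n)$ terms in total. The reason is a displacement equation of the type studied in [14].

**Lemma 3.1** *Let $g$ be a quadratic form on $\mathbb R^s$, and let $z_i=(u_i,y_i)\in\mathbb R^n\times\mathbb R^s$ be finitely many vectors with $\|u_i\|^2=g(y_i)$. Put*

$$D=\dim\operatorname{span}\{y_iy_i^T\},\qquad r=\dim\operatorname{span}\{y_i\mid u_i\ne0\}.$$

*Then $Z=\sum z_iz_i^T$ has a decomposition with at most $D+n(r+2)$ vectors $(u,y)$, each satisfying $\|u\|^2=g(y)$ with $y$ a nonnegative multiple of some $y_i$.*

*Proof* We use induction on $n$ and, for fixed $n$, on $D$. The case $n=0$ is Carathéodory's theorem, and $D=0$ gives $Z=0$. Discard zero vectors, so that every $y_i\ne0$, and set

$$S=\bigcup_i\{(u,y_i)\mid\|u\|^2=g(y_i)\},\qquad V=\operatorname{span}\{y_i\mid u_i\ne0\}.$$

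The convex cone $\mathrm{CP}(\mathbb R_+S)$ is closed and pointed. Subtract from $Z$ the largest multiple of $z_1z_1^T$ that keeps it in this cone. This uses one term and leaves a matrix $Z'$ on the relative boundary. Hence some form

$$F(u,y)=u^TAu-2u^TBy+C(y)$$

is nonnegative and not identically zero on $S$, and satisfies $F\cdot Z'=0$. Fix a decomposition of $Z'$ over $\mathbb R_+S$, and let $\mathcal Z$ be its family of vectors. All of them are zeros of $F$.

Two normalizations leave $F$ unchanged on $S$. By subtracting a multiple of $\|u\|^2-g(y)$, we make the least eigenvalue of $A$ zero. By composing $B$ with the orthogonal projection onto $V$, we make $B$ vanish on $V^\perp$. Define

$$U=\sum_{j\ge0}\operatorname{range}(A^jB),\qquad W=U^\perp\cap\ker A,\qquad k=\dim U,\qquad e=\dim W.$$

If $e=n$, then $A=0$ and $B=0$. The form $C(y)$ vanishes on $\mathcal Z$ but not at every $y_i$. So the value of $D$ for $\mathcal Z$ is smaller, and induction gives at most $1+(D-1)+n(r+2)$ terms.

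Now let $e<n$, and take $(u,y)\in\mathcal Z$ with $u\neq0$. Then $y\in V$, and $u$ minimizes $F(\cdot,y)$ on its sphere. Lemma 2.2 gives $(A+\lambda I)u=By$ with $\lambda\ge0$. Write $u=v+w$ with $v\in U$ and $w\in U^\perp$. Both subspaces are invariant under $A\succeq0$, so

$$(A+\lambda I)v=By,\qquad w\in W,\qquad \lambda w=0. \tag{3.1}$$

For $u=0$, put $v=w=0$. We apply the induction hypothesis to $\mathcal Z$, with $w\in W$ in the role of $u$, with $(v,y)$ in the role of $y$, and with the form $g(y)-\|v\|^2$. It remains to bound the new parameters $\tilde r$ and $\tilde D$.

If $w\ne0$, then $\lambda=0$ and $Av=By$. The map $(v,y)\mapsto Av-By$ from $U\times V$ to $U$ is onto, so its kernel has dimension $r$. Hence $\tilde r\le r$.

Next, by (3.1), the matrices $X=vv^T$ and $P=vy^T$ satisfy

$$AX-XA-BP^T+PB^T=0 \tag{3.2}$$

for every member of $\mathcal Z$. View the left side as a linear map from pairs $(X,P)$, with $X$ symmetric on $U$ and $P\in U\otimes V$, to skew-symmetric matrices on $U$. A skew-symmetric $\Omega$ orthogonal to its range satisfies $A\Omega=\Omega A$ and $\Omega B=0$. Then $\Omega A^jB=0$ for all $j$, so $\Omega=0$. The map is thus onto, and its kernel has dimension

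$$\tfrac12k(k+1)+kr-\tfrac12k(k-1)=k(r+1).$$

Therefore $\tilde D\le D+k(r+1)$. Since $k\le n-e$ and $1\le n-e$, the total number of terms is at most

$$1+D+k(r+1)+e(r+2)\le D+n(r+2).\qquad\square$$

**Theorem 3.1** *For every closed cone $C\subseteq\mathbb R^m$,*

$$\kappa(\mathcal L^n\times C)\le n(m+3)+\tfrac12(m+1)(m+2).$$

*In particular, the upper bound in (1.2) holds.*

*Proof* Given a decomposition with vectors $(t_i,u_i,y_i)$, append to $u_i$ the coordinate $(t_i^2-\|u_i\|^2)^{1/2}$. Apply Lemma 3.1 with $(t,y)\in\mathbb R^{m+1}$ as the second block and $g(t,y)=t^2$. Then delete the appended coordinate. □

### 3.3 Few Inequalities

**Theorem 3.2** *For $n\ge2$ and $m\ge1$, we have $\kappa(n,m)\le n+(2^m+1)(m+1)(m+2)$.*

*Proof* Let $K=\mathcal L^n\times\mathbb R_+^m$, and write $z=(x,y)$ with $x=(t,u)$. By closedness, it suffices to treat $Z$ in the interior of $\mathrm{CP}(K)$. For a symmetric matrix $\Delta$ of order $n-1$, let $\hat\Delta$ have $\Delta$ as its $(u,u)$ block and zeros elsewhere. Choose an optimal solution $\Delta$ of

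$$\max\{\operatorname{tr}\Delta\mid\Delta\succeq0,\ Z-\hat\Delta\in\mathrm{CP}(K)\}.$$

This problem is strictly feasible and has a compact feasible set. By conic duality [1], there is a form $F$, nonnegative on $K$, with $(u,u)$ block $T\succeq I$ and $F\cdot(Z-\hat\Delta)=0$. Write $Z-\hat\Delta=\sum z_iz_i^T$ with $z_i\in K$.

Each $z_i$ minimizes $F$ over the self-dual cone $K$, so $Fz_i\in K$ and $z_i^TFz_i=0$. Hence the $y$-part of $Fz_i$ vanishes on the support of $y_i$. If $x_i\ne0$, its $x$-part equals $\lambda_iJx_i$ for some $\lambda_i\ge0$.

Group the vectors with $x_i\neq0$ by the support of $y_i$. Within a group,

$$\lambda_i\,x_j^TJx_i=z_j^TFz_i=\lambda_j\,x_j^TJx_i.$$

Moreover, $x_j^TJx_i>0$ unless $x_i$ and $x_j$ are parallel. So either all $x_i$ in the group are parallel, or all $\lambda_i$ have a common value $\lambda$. In the latter case, $(T+\lambda I)u_i$ is a fixed linear function of $(t_i,y_i)$, and $T+\lambda I$ is invertible. In both cases the group lies in a subspace of dimension at most $m+1$. So do the vectors with $x_i=0$. By Carathéodory's theorem, we may assume that there are only

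$$M\le\tfrac12(2^m+1)(m+1)(m+2)$$

vectors $z_i$.

We now restore $\hat\Delta$. Let $\sigma_i=t_i^2-\|u_i\|^2\ge0$, and extend $J$ by zeros. Then $\sum\sigma_i=J\cdot Z+\operatorname{tr}\Delta\ge\operatorname{tr}\Delta$. Assign the terms of a spectral decomposition of $\Delta$ successively to the indices $i$, splitting a term whenever the capacity $\sigma_i$ is reached. Each piece exhausts an eigenvalue or a capacity. This gives $\Delta=\sum\Delta_i$ with

$$\Delta_i\succeq0,\qquad\operatorname{tr}\Delta_i\le\sigma_i,\qquad\sum_i\operatorname{rank}\Delta_i\le n-1+M.$$

If $\Delta_i\ne0$, then $t_i>0$. The matrix $Z_i=z_iz_i^T+\hat\Delta_i$ satisfies $J\cdot Z_i\ge0$, and its range lies in the subspace $y=(t/t_i)y_i$. Lemma 2.1 decomposes it with at most $1+\operatorname{rank}\Delta_i$ vectors. These belong to $K$ once their signs are chosen so that $t\ge0$. Altogether we have used at most $n+2M$ terms. □

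## 4 Lower Bounds

### 4.1 Division by Means of a Second-Order Cone

The minimizer of a quadratic function over a ball depends rationally on its multiplier [16]. We force this multiplier to equal a prescribed linear function of the other variables. One second-order cone then performs many divisions at once.

Let $Y\subset\{y=(y_0,\dots,y_k)\mid y_0=1\}$ be compact, and let $\lambda=\lambda(y)$ be a linear form that is nonnegative on $Y$. For $j=1,\dots,d$, choose $I_j\subseteq\{1,\dots,k\}$ and write $y^{(j)}=(y_0,y_{I_j})$. We make two assumptions.

**(A1)** For each $j$, the form $\lambda$ depends only on $y^{(j)}$, and $\{y_{I_j}\mid y\in Y\}$ lies on a Euclidean sphere.

**(A2)** $R(\mu,y)$ is a quadratic form in $y$ whose coefficients are polynomials in $\mu$ of degree at most $d$. On $Y$ we have $R(\lambda(y),y)\ge0$, and $\partial_\mu R(\lambda(y),y)=0$ wherever equality holds. Either $R=0$ or $I_j=\{1,\dots,k\}$ for all $j$.

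This section needs only $R=0$.

**Lemma 4.1** *Assume (A1) and (A2), and let $n_0=1+\sum_j(1+|I_j|)$. There are distinct $\tau_j>0$ and invertible matrices $B_j$ such that, with*

$$u_j(y)=\frac{B_jy^{(j)}}{\tau_j+\lambda(y)},\qquad\Gamma=\{(\sqrt d,u_1(y),\dots,u_d(y),y)\mid y\in Y,\ R(\lambda(y),y)=0\},$$

*the cone $\mathbb R_+\Gamma$ is facial in $\mathcal L^{n_0}\times\mathbb R_+Y$. Moreover, $\sum_j\|u_j\|^2=d$ on $\Gamma$.*

*Proof* By (A1), some form $Q_j=\|y_{I_j}-c_jy_0\|^2-\rho_j^2y_0^2$ vanishes on $Y$. In the variables $\xi=\tau y_0+\lambda$ and $y_{I_j}$, the form $(\tau y_0+\lambda)^2+Q_j$ tends to $\xi^2+\|y_{I_j}\|^2$ as $\tau\to\infty$. Fix distinct $\tau_j>0$ so large that these forms are positive definite in $y^{(j)}$.

Put $\Pi(\mu)=\prod_j(\tau_j+\mu)$ and expand

$$\frac{R(\mu,y)}{\Pi(\mu)}=R_0(y)+\sum_{j=1}^d\frac{R_j(y)}{\tau_j+\mu}.$$

For small $\eta>0$, there are invertible $B_j$ with

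$$\|B_jy^{(j)}\|^2=(\tau_jy_0+\lambda)^2+Q_j-\eta R_j.$$

Consider the quadratic form

$$f(u,y)=\eta R_0(y)+\sum_{j=1}^d\left(\tau_j\|u_j\|^2-2u_j^TB_jy^{(j)}+y_0(\tau_jy_0+2\lambda)\right).$$

For $y\in Y$, completing the squares gives

$$f=\eta\frac{R(\lambda,y)}{\Pi(\lambda)}+\sum_j(\tau_j+\lambda)\|u_j-u_j(y)\|^2+\lambda\,(d-\|u\|^2). \tag{4.1}$$

Differentiating the expansion of $R/\Pi$ gives

$$\sum_j\|u_j(y)\|^2=d+\eta\,\partial_\mu(R/\Pi)(\lambda,y). \tag{4.2}$$

On the linear section $t=\sqrt d\,y_0$, all terms in (4.1) are nonnegative. A zero with $y_0=1$ must have $R(\lambda,y)=0$ and $u=u(y)$. Conversely, such a point has $\|u\|^2=d$ by (4.2) and (A2), so it lies in the section and is a zero of $f$. The only point of the section with $y_0=0$ is the origin. □

### 4.2 Construction over an Orthant

We use $O(\log N)$ nonnegative variables to list many values of $\lambda$ and to select any pair of the remaining coordinates.

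**Lemma 4.2** *Let $s\ge2$, $\ell\geq1$, $2^\nu\ge s$ and $m_0=1+s+2\ell+3\nu$. There is a finite set $Y\subset\mathbb R_+^{m_0}\cap\{y_0=1\}$ such that $\mathbb R_+Y$ is facial and a subvector $(a,p)$ of $y\in Y$ ranges exactly over*

$$\{0,1\}^\ell\times\{e_i+e_{i'}\mid1\le i<i'\le s\}.$$

*Proof* Let $A_k$ be the set of $i\le s$ for which the $k$th binary digit of $i-1$ is one, $k=1,\dots,\nu$. Any two indices are separated by some $A_k$. Use nonnegative variables $y_0$, $a,a'\in\mathbb R^\ell$, $p\in\mathbb R^s$ and $\sigma,\alpha,\beta\in\mathbb R^\nu$. Take the linear section

$$a_j+a'_j=y_0,\qquad\sum_k\sigma_k=y_0,\qquad\sum_ip_i=2y_0,$$

$$\sum_{i\in A_k}p_i+\sigma_k+\alpha_k=2y_0,\qquad\sum_{i\notin A_k}p_i+\sigma_k+\beta_k=2y_0.$$

Only the origin has $y_0=0$, so let $y_0=1$. Pass to the zeros of $a^Ta'+\sum_{k<k'}\sigma_k\sigma_{k'}$. Then $a$ is binary and $\sigma=e_k$ for some $k$. For this $k$, the sums of $p$ over $A_k$ and over its complement are at most one, so both equal one.

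It follows that $2y_0^2-\|p\|^2\ge0$, with equality exactly when $p=e_i+e_{i'}$ for a pair separated by $A_k$. Pass to the zeros of this form. Every choice of $a$, $k$ and such a pair determines nonnegative $a',\alpha,\beta$ uniquely. □

**Lemma 4.3** *In the setting of Lemma 4.2, let $2d+1\le2^\ell$ and $1\le s_j\le s$ for $j=1,\dots,d$. If $m\ge m_0$ and $n\ge n_0=1+\sum_j(1+\ell+s_j)$, then*

$$\kappa(n,m)\ge\binom s2+(s-1)\sum_{j=1}^ds_j. \tag{4.3}$$

*Proof* Apply Lemma 4.1 to $Y$ with $R=0$, $\lambda=\sum_k2^{k-1}a_k$ and $y_{I_j}=(a,p_1,\dots,p_{s_j})$. Assumption (A1) holds because binary vectors lie on a sphere. We obtain a finite set $\Gamma$ on which $p_i/(\tau_j+\lambda)$ agrees with a linear form for every $i\le s_j$.

For $i<i'$, the following functions are therefore restrictions of quadratic forms to $\Gamma$:

$$p_ip_{i'},\qquad\frac{p_ip_{i'}}{\tau_j+\lambda}\quad(i\le s_j),\qquad\frac{p_ip_{i'}}{(\tau_j+\lambda)^2}\quad(i'\le s_j).$$

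Functions belonging to different pairs have disjoint supports. For a fixed pair, $\lambda$ takes $2^\ell\geq2d+1$ values. A nontrivial combination of $1$, $(\tau_j+\lambda)^{-1}$ and $(\tau_j+\lambda)^{-2}$ has at most $2d$ zeros. Hence all the listed functions are linearly independent.

Block $j$ contributes $|\{i,i'\}\cap\{1,\dots,s_j\}|$ functions for the pair $\{i,i'\}$, and so $s_j(s-1)$ functions in total. Apply Lemma 2.3 with $e=1$. □

**Theorem 4.1** *For $n\ge2$, $m\ge1$ and $N=n+m$,*

$$\kappa(n,m)\ge nm+\tfrac12m^2-(6\lceil\log_2N\rceil+4)N.$$

*Proof* Put $\ell=\nu=\lceil\log_2N\rceil$ and $s=m-5\ell-1$. If $s<2$, the right side is negative. Otherwise write $n-1=d_0(1+\ell+s)+\rho$ with $0\le\rho<1+\ell+s$. Use $d_0$ blocks with $s_j=s$ and, if $\rho>1+\ell$, one more with $s_j=\rho-1-\ell$. Every block has at least two coordinates, so $2d+1\le n\le2^\ell$. Also,

$$\sum_js_j\ge n-1-(1+\ell)(d_0+1),\qquad(s-1)(d_0+1)\le N.$$

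Lemma 4.3 gives $\kappa(n,m)\ge\binom s2+(s-1)(n-1)-(1+\ell)N$. The result follows from

$$\binom s2\ge\tfrac12m^2-(5\ell+2)m,\qquad(s-1)(n-1)\ge nm-(5\ell+1)n-N.\qquad\square$$

### 4.3 The Logarithmic Threshold

The exponential term in Theorem 3.2 cannot be replaced by a subexponential one.

**Theorem 4.2** *For all sufficiently large $m$ and all $n\ge2^m$, we have $\kappa(n,m)\ge n+2^{m/2-3\sqrt m}$.*

*Proof* In Lemma 4.3, take

$$\ell=\lfloor m/2-2\sqrt m\rfloor,\quad s_j=s=\lceil\sqrt m\rceil+1,\quad\nu=\lceil\log_2s\rceil,\quad d=2^{\ell-1}-1.$$

For large $m$ we have $m_0<m$, $n_0\le d(m-1)\le n$ and $h(\Gamma)\ge dm$.

Add one nonnegative variable $y_*$, and let $w\in\mathbb R^{n-n_0}$ denote the unused coordinates of $\mathcal L^n$. In $\mathcal L^n\times\mathbb R_+Y\times\mathbb R_+$, take the section $t=\sqrt d\,y_0+y_*$ and then the zeros of $y_0y_*$. The form $f$ of Lemma 4.1 is nonnegative on both remaining parts. Where $y_*=0$, its zeros form $\mathbb R_+\Gamma$, since $\|u\|=t$ forces $w=0$. Where $y_0=0$, its zeros form the cone $\{u=0,\ y=0,\ \|w\|\le t=y_*\}$.

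These two cones span independent subspaces, so decomposition lengths add. By Lemma 2.3, $\kappa(n,m)\ge h(\Gamma)+n-n_0\ge n+d$. □

**Corollary 4.1** *Fix $0<\epsilon<1$.*

1. *If $n\to\infty$ and $1\le m\le(1-\epsilon)\log_2n$, then $\kappa(n,m)=(1+o(1))n$.*
2. *If $m\ge(2+\epsilon)\log_2n$ and $n$ is large, then $\kappa(n,m)\ge c_\epsilon n\log n$ with $c_\epsilon>0$.*
3. *If $n\geq2$ and $m/\log n\to\infty$, then $\kappa(n,m)=(1+o(1))(nm+m^2/2)$.*
4. *The maximum of $|\kappa(n,m)-nm-m^2/2|$ over $n+m=N$ has order $N\log N$.*

*Proof* Part 1 follows from (1.3), and part 3 from (1.2). For part 2, use Lemma 4.3 with $\ell=\lceil\log_2n\rceil$, $s_j=s=\lfloor\frac\epsilon2\log_2n\rfloor$, $\nu=\lceil\log_2s\rceil$ and $d=\lfloor(n-1)/(1+\ell+s)\rfloor$. For part 4, combine (1.2) with part 1 at $m=\lfloor\frac12\log_2N\rfloor$. □

## 5 Several Second-Order Cones

The proof of Theorem 3.2 allows essentially one multiplier for each face of the orthant. A second curved factor permits a continuum of multipliers, and the threshold disappears.

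### 5.1 A Curve in a Product of Two Cones

The next construction was prompted by the result of Degtyarev, Itenberg and Kharlamov [7] that three real quadrics can meet in quadratically many components. It does not use that result. Put $c_0=2^{-15}$.

**Lemma 5.1** *Let $n\ge n'\ge48$. There is a compact semialgebraic set $\Gamma$ of dimension one such that $\mathbb R_+\Gamma$ is facial in $\mathcal L^n\times\mathcal L^{n'}$ and $h(\Gamma)\ge c_0nn'$. The set $\Gamma$ lies on a sphere centered at the origin and in a hyperplane missing the origin.*

*Proof* Define $q$ and $\delta$ by $q+1=\lfloor n'/16\rfloor$ and $\delta+1=\lfloor(n-1)/(4q+4)\rfloor$. Then $q-1\ge n'/96$ and $\delta\ge n/n'$. With $d=2\delta+2$, we have $1+d(2q+2)\le n$.

*Step 1: the facial cone.* Write points of $\mathcal L^{2q+2}$ as $y=(y_0,a,v)$ with $v\in\mathbb C^q$, and use the real inner product on $\mathbb C^q$. Let

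$$Y=\{y\mid y_0=1,\ a^2+\|v\|^2=1\},\qquad\lambda=y_0+a.$$

Then $\mathbb R_+Y$ is facial, and $\|v\|^2=\lambda(2-\lambda)$ on $Y$. For a small $\varepsilon>0$, fixed in Step 2, define

$$p_j(\mu)=j^2+j\mu^\delta,\qquad g_j=\varepsilon y_0-\mathrm i\,p_j(\mu)v_j\qquad(j=1,\dots,q),$$

$$R=\mu(2-\mu)\|g\|^2-\varepsilon^2\Big(\sum_j\operatorname{Re}v_j\Big)^2+2\varepsilon(1-\mu)(\lambda-\mu y_0)\sum_j\operatorname{Re}g_j.$$

The degree of $R$ in $\mu$ is at most $d$. For $y\in Y$ and $\mu=\lambda$,

$$R=\|v\|^2\|g\|^2-\langle g,v\rangle^2\ge0,$$

$$\partial_\mu R=2(1-\lambda)\Big(\|g\|^2-\varepsilon\sum_j\operatorname{Re}g_j\Big)+2\lambda(2-\lambda)\langle g,\partial_\mu g\rangle.$$

Thus $R=0$ exactly when $v=0$ or $g=\beta v$ for some real $\beta$. In either case, $g$ is orthogonal to $(\mathrm i\,c_jv_j)_j$ for all real $c_j$. This gives $\langle g,\partial_\mu g\rangle=0$ and $\|g\|^2=\varepsilon\sum_j\operatorname{Re}g_j$, so $\partial_\mu R=0$.

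Lemma 4.1 now applies, with every $I_j$ equal to the full index set. The resulting set $\Gamma$ has constant norm and lies in $\{y_0=1\}$. Apart from the two points with $v=0$, it is parametrized by the real solutions $(\lambda,\beta)$ of

$$v_j=\frac{\varepsilon}{\beta+\mathrm i\,p_j(\lambda)},\qquad\sum_{j=1}^q\frac{\varepsilon^2}{\beta^2+p_j(\lambda)^2}=\lambda(2-\lambda). \tag{5.1}$$

Each $\lambda$ admits at most two values of $\beta$, and every small $\lambda>0$ admits two. Hence $\dim\Gamma=1$.

*Step 2: irreducibility.* Clearing denominators in (5.1) gives the polynomial

$$H(\lambda,\beta)=\lambda(2-\lambda)\prod_j(\beta^2+p_j^2)-\varepsilon^2\sum_j\prod_{l\ne j}(\beta^2+p_l^2).$$

As $\varepsilon\to0$, the polynomial $\varepsilon^{-2}H(\varepsilon^2\sigma,\beta)$ converges to

$$2\sigma\prod_j(\beta^2+j^4)-\sum_j\prod_{l\ne j}(\beta^2+l^4).$$

This limit is linear in $\sigma$ with coprime coefficients, so it is irreducible over $\mathbb C$.

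Suppose that $H$ splits into two factors of positive degree in $\beta$ for a sequence $\varepsilon\to0$. Normalize the factors of the rescaled polynomial and pass to a convergent subsequence. This yields a factorization of the limit. Neither degree in $\beta$ can drop, because their sum remains $2q$. That is a contradiction. We may therefore fix $\varepsilon$ so that $H$ is a polynomial in $\lambda$ times an irreducible polynomial $H_0$ of degree $2q$ in $\beta$.

*Step 3: independence.* The functions $v_jv_k/(\tau_l+\lambda)$, for $j<k$ and $l\le\delta$, are restrictions to $\Gamma$ of quadratic forms with complex coefficients. A linear relation among them takes the form $\sum_{j<k}c_{jk}(\lambda)v_jv_k=0$ with $\deg c_{jk}<\delta$. By (5.1), the polynomial

$$G(\lambda,\beta)=\sum_{j<k}c_{jk}(\lambda)\prod_{l\ne j,k}(\beta+\mathrm i\,p_l(\lambda))$$

then vanishes at infinitely many zeros of $H_0$. So $H_0$ divides $G$, and the degrees in $\beta$ force $G=0$.

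Fix $j<k$, and let $\lambda_*$ be any of the $\delta$ complex roots of $\lambda^\delta=-(j+k)$. Since $p_l-p_j=(l-j)(l+j+\lambda^\delta)$, we have $p_l(\lambda_*)=p_j(\lambda_*)$ exactly for $l\in\{j,k\}$. Evaluating $G$ at $(\lambda_*,-\mathrm i\,p_j(\lambda_*))$ gives $c_{jk}(\lambda_*)=0$. Hence $c_{jk}=0$, and the relation is trivial. Complexification preserves dimension, so $h(\Gamma)\ge\delta\binom q2\ge c_0nn'$. □

### 5.2 General Products

**Theorem 5.1** *Let $K=\mathcal L^{n_1}\times\dots\times\mathcal L^{n_k}$, where $k\geq2$, $n_1\ge\dots\ge n_k\ge1$ and $n_2\ge3$. Put $N=\sum n_i$ and $r=N-n_1$. Then*

$$2^{-24}Nr\le\kappa(K)\le2Nr.$$

*Proof* Theorem 3.1 gives $\kappa(K)\le Nr+3N\le2Nr$.

Suppose first that $n_2\ge r/8$, so that $N\le9n_1$. Then $\kappa(K)\ge c_0n_1n_2/2\ge c_0Nr/144$. This follows from Lemmas 5.1 and 2.3 if $n_2\ge48$, and from $\kappa(K)\ge n_1$ otherwise.

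Now let $n_2<r/8$. We use a bipartite construction, as in [9]. Pair the factors as $(3,4),(5,6),\dots$, and set any unpaired factor to zero. The pair $(2i-1,2i)$ contains a facial cone $\mathbb R_+\Gamma_i$ with $\dim\Gamma_i\le1$ and $h(\Gamma_i)\ge c_0n_{2i}^2$. Indeed, we may use Lemma 5.1, or a single point if $n_{2i}<48$. After scaling, $\Gamma_i$ lies on the unit sphere and in a hyperplane $\{\phi_i=1\}$, where $\phi_i$ is linear. Its span has dimension at least $\sqrt{h(\Gamma_i)}\ge\sqrt{c_0}\,n_{2i}$.

Since $r\le2n_2+2(n_4+n_6+\cdots)$, we have $n_4+n_6+\cdots\ge3r/8$. Each term is below $r/8$. We can therefore divide the pairs into two groups, each with $\sum n_{2i}\ge r/8$. Let $\Sigma'$ and $\Sigma''$ be the unions of the sets $\Gamma_i$ in the two groups, each $\Gamma_i$ placed in its own coordinates. Both unions have spans of dimension at least $\sqrt{c_0}\,r/8$. Their cones are facial: in the product of the cones $\mathbb R_+\Gamma_i$ of a group, take the zeros of $\sum_{i<j}\phi_i\phi_j$.

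Using the boundary of a copy of $\mathcal L^3$ in the second factor, form

$$Y=\{(1,\cos\theta,\sin\theta,z',z'')\mid\theta\in\mathbb R,\ z'\in\Sigma',\ z''\in\Sigma''\}.$$

The cone $\mathbb R_+Y$ is a linear section of a product of facial cones, and it uses at most $r$ coordinates. Apply Lemma 4.1 with $R=0$, $\lambda=1+\cos\theta$, full index sets and $d=\lfloor(n_1-1)/r\rfloor$. This gives a facial subcone $S$ of $K$ of dimension at most four.

For linear forms $l'$ and $l''$, the functions $l'(z')l''(z'')$ and $l'(z')l''(z'')/(\tau_j+\lambda)$ are restrictions of quadratic forms to $S\cap\{y_0=1\}$. As $\theta$, $z'$ and $z''$ vary independently, $h(S)\ge(d+1)c_0r^2/64$. Finally, $(d+1)r\ge\max\{n_1,r\}\ge N/2$, so Lemma 2.3 gives $\kappa(K)\ge c_0Nr/512$. □

## 6 Numerical Examples

**Example 6.1** Take $s_j=s=64$, $\nu=6$, $\ell=5$ and $d=15$ in Lemma 4.3. Then $n=1051$ and $m=92$, and together with Theorem 3.1 we get

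$$62\,496\le\kappa(1051,92)\le104\,216.$$

The rank bound and the Carathéodory bound give only $1143$ and $653\,796$.

**Example 6.2** Let $n=10^7$. For $m=10$, Theorem 3.2 gives $\kappa(n,m)<1.014\,n$. For $m=100$, Lemma 4.3 with $s_j=s=44$, $\nu=6$, $\ell=19$ and $d=156\,249$ gives $\kappa(n,m)>29\,n$.

## 7 Conclusion

Decompositions of length $O(n)$, as used in [11], remain available for one second-order cone with almost $\log_2n$ linear inequalities. They cannot be guaranteed beyond $(2+\epsilon)\log_2n$ inequalities. When $m$ grows faster than $\log n$, the worst-case length is asymptotically $nm+m^2/2$. With two or more nonpolyhedral second-order cones, its order is $Nr$ for all dimensions of the factors.

The lower bounds concern complete decompositions and do not by themselves make it hard to extract one optimal solution. We have not located the transition between $\log_2n$ and $2\log_2n$, nor found the best constants in Theorem 5.1.
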